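# The Exact Approximation Ratio of Greedy Rank-One Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm GECO maximizes a concave function over low-rank matrices by adding one rank-one atom at a time. Zhang and Negahban, following Khanna et al., assign it the ratio $1-e^{-T}$ known for sparse vectors, where $T$ is the number of steps divided by the target rank and the condition number. Their argument covers the unexplained part of the optimum by atoms orthogonal to those already chosen. A rank-one atom, however, can lie partly inside the chosen space, and we ask what this costs. We prove that the best guarantee depending only on $T$ is
$$\rho_2(T)=\left(1+W\!\left(-e^{-1-T/2}\right)\right)^2,$$
where $W$ is the Lambert function. This lies strictly between the established bound $1-e^{-T/2}$ and the claimed bound $1-e^{-T}$, which is therefore false. We also find the exact ratio for noiseless matrix sensing, and for real tensors of any order with a rank-one target.

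## 1 Background and Definitions

A greedy method for sparse vectors has either selected a given coordinate or not. For matrices there is a continuum in between, since a singular vector of the optimum can make any angle with the selected subspace. We study the effect of these angles in the atomic framework of Zhang and Negahban [14].

**Definition 1.1 (Atoms, Core Spaces)** *Let $V=E_1\otimes\cdots\otimes E_d$, where $d\ge2$ and the $E_j$ are real Euclidean spaces. The atoms $\mathcal A$ are the tensor products of unit vectors. We write $\|\cdot\|$ for the Frobenius norm and $\|G\|_{op}=\max_{v\in\mathcal A}\langle G,v\rangle$. The core space of $L\subset\mathcal A$ is $S(L)=U_1\otimes\cdots\otimes U_d$, where $U_j$ is spanned by the $j$-th factors of the atoms in $L$.*

Matrices are the case $d=2$. Fix a target rank $r$ and a number of steps $k$. Let $\Omega$ be the union of the $S(L)$ with $|L|\le k+r$.

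**Definition 1.2 (Restricted Strong Concavity and Smoothness [7, 8])** *A differentiable $f:V\to\mathbb R$ has parameters $m,M>0$ if, for $X,Y\in\Omega$, $v\in\mathcal A$ and $c\in\mathbb R$,*
$$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle-\tfrac m2\|Y-X\|^2,$$
$$f(X+cv)\ge f(X)+c\langle\nabla f(X),v\rangle-\tfrac M2c^2 .$$
*We call $f$ a sensing objective if $d=2$ and $f(X)=\mathrm{const}-\frac12\|\Phi(X-Y)\|^2$, with $\Phi$ linear and $\operatorname{rank}Y\le r$.*

**Definition 1.3** *Let $B^{(L)}$ maximize $f$ over $S(L)$, and set $g(L)=f(B^{(L)})-f(0)$. Let $\mathrm{OPT}$ be the supremum of $f(Y)-f(0)$ over linear combinations $Y$ of $r$ atoms. We assume $\mathrm{OPT}>0$.*

GECO, due to Shalev-Shwartz, Gonen and Shamir [11], repeatedly adds the atom best aligned with $\nabla f(B^{(L)})$. Put $T=mk/(Mr)$. For coordinate atoms, the analogous algorithm attains $(1-e^{-T})\mathrm{OPT}$ by the work of Das and Kempe [5] and Elenberg et al. [7]. Khanna et al. [8] state this bound for matrices. Theorem 4.1 of [14] states it for a class of atomic sets said to include matrices and tensors, using a variant that refits only the weights of the selected atoms.

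The proof in [14] assumes that $r$ atoms orthogonal to $L$ suffice, together with $L$, to span the optimum. This can fail for matrices. What remains true is that the component of a rank-$r$ matrix orthogonal to $S(L)$ has rank at most $2r$. This gives the ratio $1-e^{-T/2}$, the rate behind the $O(r\frac Mm\log\frac1\varepsilon)$ bound of Axiotis and Sviridenko [2], and the best valid earlier bound of this form that we know. Zhang [13] treats general atomic sets through a condition number, and [3] obtains smaller ranks with a different, regularized algorithm.

We ask: *exactly how much does greedy selection lose because rank-one atoms can be partly captured?* The answer uses the following functions.

**Definition 1.4 (Ratio Curves)** *For $0\le x\le\pi/(2d)$ let*
$$p(x)=\frac{\cos dx}{\cos^{d-1}x\,\cos((d-1)x)},\qquad q(x)=\frac{\sin x}{\cos((d-1)x)},\qquad w(x)=\cos^dx .$$
*Define $\psi_d$ on $[0,1]$ by $\psi_d(p(x)^2)=q(x)^2$. Let $\ell(s)=1$ for $s\le\frac12$ and $\ell(s)=2\sqrt{s(1-s)}$ for $s\ge\frac12$, and put*
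$$\psi_{LS}(F)=(1-F)^2/\ell(\sqrt F)^2 .$$
*The curves $\rho_d$ and $\rho_{LS}$ are defined by $\int_0^{\rho(T)}dF/\psi(F)=T$ with the corresponding $\psi$.*

Lemma 2.3 shows that $\psi_d$ is well defined and decreasing, and differentiation shows that $\psi_{LS}$ is decreasing. For $d=2$ we have $p=1-\tan^2x$ and $q=\tan x$, so
$$\psi_2(F)=1-\sqrt F .$$
Integration gives the formula in the abstract, with the principal branch of $W$. On $(0,1)$ we have $\frac12(1-F)<\psi_2<\psi_{LS}<1-F$, so the following four curves are strictly ordered for all $T>0$.

| $T$ | $1-e^{-T/2}$ | $\rho_2(T)$ | $\rho_{LS}(T)$ | $1-e^{-T}$ |
|---|---|---|---|---|
| $1/4$ | 0.118 | 0.177 | 0.200 | 0.221 |
| $1$ | 0.393 | 0.488 | 0.515 | 0.632 |
| $4$ | 0.865 | 0.898 | 0.904 | 0.982 |

**Our Contributions:** We prove that GECO attains $\rho_2(T)$ on matrices and $\rho_{LS}(T)$ on sensing objectives, for every $r$. On tensors of order $d$ it attains $\rho_d(T)$ when $r=1$. We then show that none of these curves can be improved at any $T$, even for globally smooth and strongly concave objectives with no ties in the selection. Finally, we give one instance that refutes $1-e^{-T}$ for both refitting rules, with or without an orthogonality constraint on new atoms.

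## 2 Technical Lemmas

The gradient at $B^{(L)}$ is orthogonal to $S(L)$. We first bound how well a single atom can align with both the gradient and the iterate. For $h,\lambda\ge0$ define
$$N_d(h,\lambda)=\max_{0\le x\le\pi/(2d)}\left(h\sin dx+\lambda\cos^dx\right).$$
In particular $N_2(h,\lambda)=\lambda/2+\sqrt{\lambda^2/4+h^2}$.

**Lemma 2.1 (Tilting an Atom)** *If $S$ is a core space, $G\perp S$ and $X\in S$, then $\|G+X\|_{op}\le N_d(\|G\|_{op},\|X\|_{op})$.*

*Proof of Lemma 2.1:* We may assume $S\ne0$. Take $h>\|G\|_{op}$ and an atom $v=v_1\otimes\cdots\otimes v_d$. Let $v_j'$ be a unit vector of $U_j$ closest to $v_j$, at angle $\theta_j$, and let $v'=v_1'\otimes\cdots\otimes v_d'$.

If $\|a\|<1$, then $y\mapsto\arcsin\langle a,y\rangle$ is 1-Lipschitz on the sphere. Indeed, $s=\langle a,y\rangle$ satisfies $s^2+\dot s^2\le1$ along unit-speed great circles. Start from $\langle G,v'\rangle=0$ and move one factor at a time. This gives $|\arcsin(\langle G,v\rangle/h)|\le\sum_j\theta_j$.

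Put $x=\min\{\pi/(2d),\frac1d\sum_j\theta_j\}$. Then $\langle G,v\rangle\le h\sin dx$. By log-concavity of the cosine,
$$\langle X,v\rangle=\langle X,v'\rangle\prod_j\cos\theta_j\le\|X\|_{op}\cos^dx .$$
Add the two bounds and let $h\downarrow\|G\|_{op}$. ■

The estimate on $G$ is a multilinear form of the Bernstein–Szegő inequality. For matrices, the conclusion resembles known bounds for off-diagonal perturbations [9]. It extends to higher rank as follows.

**Lemma 2.2 (Rank-$r$ Targets)** *Let $d=2$, let $S,G,X$ be as above, and put $h=\sqrt r\,\|G\|_{op}$. If $\|Y\|=1$ and $\operatorname{rank}Y\le r$, then*
$$\langle G+X,Y\rangle\le N_2(h,\|X\|)\qquad\text{and}\qquad\langle G,Y\rangle\le h\,\ell(\|P_SY\|),$$
*where $P_S$ is the orthogonal projection onto $S$.*

*Proof of Lemma 2.2:* The rank-$(i-1)$ truncated SVD $X'$ of $X$ lies in $S$. By Lemma 2.1,
$$\sigma_i(G+X)\le\|G+X-X'\|_{op}\le\tfrac12\sigma_i(X)+\sqrt{\tfrac14\sigma_i(X)^2+\|G\|_{op}^2}.$$
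The triangle inequality in $\mathbb R^r$ gives $(\sum_{i\le r}\sigma_i(G+X)^2)^{1/2}\le N_2(h,\|X\|)$. This proves the first claim.

Let $s=\|P_SY\|$. If $s\le\frac12$, the second claim follows by taking $X=0$. Otherwise take $X=\lambda P_SY/s$ to obtain
$$\langle G,Y\rangle\le\inf_{\lambda\ge0}\left(\sqrt{\lambda^2/4+h^2}-\lambda(s-\tfrac12)\right)=2h\sqrt{s(1-s)}.\qquad■$$

**Lemma 2.3 (The Extremal Curve)** *On $[0,\pi/(2d)]$ the following hold.*

1. *The ratio $p/w$ is nonincreasing, $p$ decreases strictly from $1$ to $0$, and $q$ increases strictly from $0$ to $1$.*
2. *$N_d(q(x),p(x))=q(x)\sin dx+p(x)w(x)=1$.*

*Moreover, $N_d(h,\lambda)^2-\lambda^2$ is nondecreasing in $\lambda$.*

*Proof of Lemma 2.3:* Since $\tan(ax)/a$ increases with $a$,
$$(\log(p/w))'=-d\tan dx+(d-1)\tan((d-1)x)+(2d-1)\tan x\le0 .$$
The rest of (1) follows from this and the formulas.

For (2), the function $y\mapsto q(x)\sin dy+p(x)\cos^dy$ has value $1$ and derivative $0$ at $y=x$. It is concave, because $(\cos^dy)''=d\cos^{d-2}y\,(d\sin^2y-1)$ and $\sin^2(\pi/(2d))\le1/d$.

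The last claim is trivial for $h=0$. For $h>0$, parts (1) and (2) let us write $(h,\lambda)=N\cdot(q(x),p(x))$ with $N=N_d(h,\lambda)$. The convex function $N_d(h,\cdot)$ has subgradient $w(x)$ at $\lambda$. Hence, almost everywhere, $N^2-\lambda^2$ has derivative $2N(w(x)-p(x))\ge0$. ■

Our hard instances offer GECO a long sequence of decoy atoms. Each decoy must have a large gradient entry when its turn comes, while the Frobenius norm of the gradient stays small. Geometric ramps achieve both.

**Lemma 2.4 (Ramps)** *Let $D_1,\dots,D_n$ be orthonormal, $\eta_1\ge\dots\ge\eta_n>0$ and $0<\theta<1$. Put $R_i=\sum_{l>i}\theta^{l-i-1}\eta_lD_l$ for $0\le i\le n$. Then $\|R_i\|^2\le\eta_1^2/(1-\theta)$, and for all $c\in\mathbb R^n$,*
$$\frac{\eta_n^2}{(1+n(1-\theta))^2}\sum_ic_i^2\le\Big\|\sum_ic_i(R_{i-1}-R_i)\Big\|^2\le\frac1\theta\sum_ic_i^2\eta_i^2 .$$

*Proof of Lemma 2.4:* The first claim follows by summing a geometric series. The coefficient of $D_l$ in the middle sum is $\eta_lx_l$, where
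$$c_l=x_l+\mu_{l-1},\qquad\mu_l=(1-\theta)\sum_{i\le l}x_i .$$
Thus $\|c\|\le(1+n(1-\theta))\|x\|$, which gives the lower bound. Also
$$c_l^2\ge x_l^2+2x_l\mu_{l-1}=\theta x_l^2+\frac{\mu_l^2-\mu_{l-1}^2}{1-\theta}.$$
All partial sums of $c_l^2-\theta x_l^2$ are therefore nonnegative. Summation by parts against the nonincreasing weights $\eta_l^2$ gives the upper bound. ■

To turn prescribed iterates and gradients into an objective, we use two known results from the interpolation approach to worst-case analysis [12, 4].

**Lemma 2.5 (Interpolation)**

1. *Let $0<\gamma<1$. Suppose finitely many triples $(X_a,G_a,V_a)$ satisfy, for all $a\ne b$,*
$$V_b-V_a+2\langle G_b,X_a-X_b\rangle\ge Q_{ab}:=\frac{\gamma\|G_a-G_b\|^2+\|X_a-X_b\|^2}{1-\gamma}.\tag{2.1}$$
*Then some globally $1$-strongly concave, $1/\gamma$-smooth $f$ has $2f(X_a)=V_a$ and $\nabla f(X_a)=G_a$.*
2. *Let $0<m<M$. Let $A$ be a linear map from a subspace of $V$ into $V$. Suppose that on this subspace $\langle AX,X'\rangle=\langle X,AX'\rangle$ and $\|AX\|^2/M+m\|X\|^2\le\langle AX,X\rangle$. Then $A$ extends to a symmetric operator on $V$ with $mI\preceq A\preceq MI$.*

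*Proof of Lemma 2.5:* Theorem 4 of Taylor, Hendrickx and Glineur [12] gives (1) under the same inequality with $\frac{2\gamma}{1-\gamma}\langle G_a-G_b,X_a-X_b\rangle$ added to the right side. Adding (2.1) for $(a,b)$ and $(b,a)$ shows that this term is nonpositive.

In (2), the hypothesis implies that $A-\frac{M+m}2I$ has norm at most $\frac{M-m}2$ on its domain. By Krein's theorem [10, 6], a symmetric map defined on a subspace has a symmetric extension of the same norm. ■

## 3 Main Theorem: Sharp Gradient Bound

**Theorem 3.1 (Gradient Bound)** *Let $d=2$ or $r=1$. Let $|L|\le k$, and suppose $F=g(L)/\mathrm{OPT}<1$. Then*
$$\big\|\nabla f(B^{(L)})\big\|_{op}^2\ge\frac{2m}{r}\,\psi_d(F)\,\mathrm{OPT}.$$
*For a sensing objective, $\psi_2$ may be replaced by $\psi_{LS}$.*

The corresponding inequality for coordinate atoms has the factor $1-F$. For matrices it becomes $1-\sqrt F$.

*Proof:* By shifting $f$ and rescaling both $f$ and its argument, assume $f(0)=0$, $m=1$ and $\mathrm{OPT}=\frac12$. Let $Y$ attain $\mathrm{OPT}$. It exists because the feasible set is closed when $d=2$ or $r=1$. Write
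$$X=B^{(L)},\qquad G=\nabla f(X),\qquad\lambda=\|X\|,\qquad h=\sqrt r\,\|G\|_{op}.$$
Optimality of $X$ gives $G\perp S:=S(L)$. Strong concavity between $X$ and $0$ then gives $\lambda\le\sqrt F$. Strong concavity between $X$ and $Y$ gives
$$\begin{aligned}1&\le F+2\langle G,Y\rangle-\|Y-X\|^2\\&=F-\lambda^2+2\langle G+X,Y\rangle-\|Y\|^2\\&\le F-\lambda^2+N_d(h,\lambda)^2&&\text{by Lemma 2.1 or 2.2}\\&\le N_d(h,\sqrt F)^2&&\text{by Lemma 2.3.}\end{aligned}$$
Choose $x$ with $p(x)=\sqrt F$. Suppose $h<q(x)$. Then $h\sin dy+p(x)\cos^dy<1$ for $y>0$ by Lemma 2.3(2), and also for $y=0$ because $F<1$. This contradicts the display. Hence $h^2\ge q(x)^2=\psi_d(F)$.

For a sensing objective, take $Y$ to be the matrix in its definition. Then
$$1-F=\|\Phi(Y-X)\|^2=\langle G,Y\rangle .$$
Let $\xi=\|Y\|$ and $s=\|P_SY\|/\xi$. Strong concavity gives $\xi\le\|\Phi Y\|=1$ and
$$\xi^2(1-s^2)\le\|Y-X\|^2\le1-F .$$
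We claim that $\xi\ell(s)\le\ell(\sqrt F)$. If $s\ge\sqrt F$, this holds because $\xi\le1$ and $\ell$ is nonincreasing. If $s<\sqrt F$, it follows from the last display because $\ell(s)^2/(1-s^2)$ is increasing. Lemma 2.2 now yields $1-F\le h\,\ell(\sqrt F)$, as required. ■

## 4 Approximation Guarantees and Matching Instances

### 4.1 Iterative Selection

As in [14], we allow an oracle of precision $\beta\in(0,1]$.

> **Algorithm 1** GECO$(k,\beta)$
>
> 1. Set $L_0=\emptyset$.
> 2. For $t=0,\dots,k-1$: compute $X_t=B^{(L_t)}$ and $G_t=\nabla f(X_t)$, find an atom $a_{t+1}$ with $\langle G_t,a_{t+1}\rangle\ge\beta\|G_t\|_{op}$, and set $L_{t+1}=L_t\cup\{a_{t+1}\}$.
> 3. Return $X_k=B^{(L_k)}$.

**Theorem 4.1 (Guarantee for GECO)** *Let $d=2$ or $r=1$, and let $T=\beta^2mk/(Mr)$. Then $g(L_k)\ge\rho_d(T)\,\mathrm{OPT}$. For a sensing objective, $g(L_k)\ge\rho_{LS}(T)\,\mathrm{OPT}$.*

*Proof of Theorem 4.1:* Let $F_t=g(L_t)/\mathrm{OPT}$. We may assume $F_k<1$. By smoothness along $a_{t+1}$, step $t+1$ gains at least $\beta^2\|G_t\|_{op}^2/(2M)$. Theorem 3.1 therefore gives $F_{t+1}-F_t\ge(T/k)\psi(F_t)$ for the relevant $\psi$. Since $\psi$ is decreasing, $\int_{F_t}^{F_{t+1}}dF/\psi(F)\ge T/k$. Sum over $t$. ■

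### 4.2 Sharpness for Concave Objectives

From now on $\beta=1$.

**Theorem 4.2 (Sharpness)** *Fix $d\ge2$, $r\ge1$ and $T,\varepsilon>0$. For every sufficiently small value of $m/M$, there is a globally $m$-strongly concave, $M$-smooth objective on tensors of order $d$ for which $\lceil TrM/m\rceil$ steps of GECO attain at most $(\rho_d(T)+\varepsilon)\mathrm{OPT}$.*

We say that $f$ *forces* the run $a_1,\dots,a_k$ if, for every $t<k$, the atom $a_{t+1}$ is the unique maximizer of $\langle G_t,\cdot\rangle$ and $\|G_k\|_{op}<\|G_t\|_{op}$.

All our gradients will be block diagonal. If one diagonal block has strictly the largest operator norm, every maximizing atom lies in that block. This follows from $\sum_b\prod_j\|v_j^b\|\le1$, where $v_j^b$ is the part of the unit vector $v_j$ in block $b$.

**Reduction to $r=1$.** Suppose $f$ forces a run of length $k$. On tensors with $r$ diagonal blocks $X^1,\dots,X^r$ and remaining entries $X^{\rm off}$, define
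$$\tilde f(X)=\sum_lc_l^2f(X^l/c_l)-\tfrac m2\|X^{\rm off}\|^2 .$$
This has the same global parameters as $f$. If copy $l$ has taken $t_l$ steps, the iterate is $\bigoplus c_lX_{t_l}$, because the gradient $\bigoplus c_lG_{t_l}$ is orthogonal to the core space.

Choose the $c_l$ generic and close to $1$. Then copies never tie, and no copy takes step $k+1$ before all have taken $k$ steps. After $rk$ steps, the ratio against $\bigoplus c_lY$ equals the ratio of $f$ against a rank-one $Y$ after $k$ steps. The reduction also preserves sensing objectives.

**The schedule.** Fix levels $0=F_0<\dots<F_J<1$ and heights $h_1\ge\dots\ge h_J>0$. We let $\gamma\to0$, and all asymptotic notation refers to this limit with the other data fixed. Put
$$n_j=\left\lfloor\frac{F_j-F_{j-1}}{\gamma h_j^2}\right\rfloor,\qquad n=\sum_jn_j,\qquad k=n+J .$$
Then
$$\gamma k\to\sum_j(F_j-F_{j-1})/h_j^2 .\tag{4.1}$$

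Let each factor space have orthonormal basis $e_1,\dots,e_J,z,b_1,\dots,b_n$. The *main block* consists of the tensors over $\operatorname{span}(e_1,\dots,e_J,z)$. Write $C_j=\operatorname{span}(e_1,\dots,e_j)^{\otimes d}$.

The intended run $a_1,\dots,a_k$ has $J$ stages. Stage $j$ consists of the *opening* atom $e_j^{\otimes d}$, followed by the next $n_j$ *decoys* $D_i=b_i^{\otimes d}$. A clock $\varphi_t$ starts at $0$, stays fixed at openings, and advances by $(F_j-F_{j-1})/n_j\ge\gamma h_j^2$ at each decoy of stage $j$.

Apply Lemma 2.4 with $\eta_i=h_j$ for the decoys of stage $j$, and with $\theta=1-(\ln n)/(10n)$. Let $R^t=R_i$, where $i$ counts the decoys among the first $t$ steps. Then
$$\theta^n=\Theta(\gamma^{0.1}),\qquad\omega:=4\gamma\max_t\|R^t\|^2\to0 .\tag{4.2}$$

**Lemma 4.3 (Realizing a Schedule)** *Let $Y=u^{\otimes d}$ lie in the main block, where $u$ is a unit vector with nonnegative coordinates and $\langle u,z\rangle>0$. Let $Z_0=0$. For $1\le j\le J$, suppose $Z_j\in C_j$ and main-block tensors $H_j\perp C_j$ satisfy*

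1. *$\|H_j\|_{op}<h_j$;*
2. *$\|Z_j-Z_i\|^2\le F_j-F_i$ for $0\le i<j$;*
3. *$2\langle H_j,Y\rangle\ge1-F_i+\|Y-Z_i\|^2$ for $i\in\{j-1,j\}$.*

*Let $0<\delta<1$. For all small $\gamma$, some $1$-strongly concave, $1/\gamma$-smooth $f$ forces the intended run, with $f(0)=0$, $2f(Y)=1-\delta$ and $2f(X_k)=(1+\delta)F_J+o(1)$.*

*Proof of Lemma 4.3:* Let $Z(\cdot)$ be piecewise linear with $Z(F_j)=Z_j$. It is Lipschitz. By (2) and convexity of the squared norm, it also satisfies $\|Z(F)-Z(F')\|^2\le|F-F'|$.

Choose $\Lambda\ge h_1$ with $\Lambda\langle z^{\otimes d},Y\rangle\ge4$. For $0\le t\le k$, put $K_t=\Lambda(2a_{t+1}+z^{\otimes d})$ if step $t+1$ is an opening. Otherwise put $K_t=H_j$, where $j$ is the stage of step $t$. Let $\nu_t\le2J$ count the indices $1\le s\le t$ with $K_s\ne K_{s-1}$. Every opening is such an index. Define
$$G_t=K_t+R^t,\qquad X_t=Z(\varphi_t)+\sum_{i\le t}\sigma_ia_i,\qquad V_t=(1+\delta)\varphi_t+\gamma^{0.95}\nu_t,$$
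where $\sigma_i=\gamma^{0.9}$ for openings and $\sigma_i=\gamma^{0.7}$ for decoys. Add the triple $(X_*,G_*,V_*)=(Y,-\Lambda z^{\otimes d},1-\delta)$.

The point $X_t$ lies in the core space of $a_1,\dots,a_t$, and $G_t$ is orthogonal to that space. The unique best atom for $G_t$ is $a_{t+1}$, and $\|G_k\|_{op}=\|H_J\|_{op}<h_J$. So any strongly concave interpolant forces the run. It remains to check (2.1).

*Earlier points seen from later ones.* Let $s<t$, $\alpha=\varphi_t-\varphi_s$ and $\zeta=\gamma^{0.95}(\nu_t-\nu_s)$. Lemma 2.4 and the properties of $Z$ give
$$\gamma\|R^s-R^t\|^2\le\min(\alpha/\theta,\omega),\qquad\|Z(\varphi_t)-Z(\varphi_s)\|^2\le\min(\alpha,O(\alpha^2)).$$
Consider $\alpha\le\sqrt\omega$ and $\alpha>\sqrt\omega$ separately. In both cases the sum of these two terms is at most $(1+o(1))\alpha$, uniformly in $s,t$. Also $\gamma\|K_s-K_t\|^2$ and $\sum_{s<i\le t}\sigma_i^2$ are $o(\alpha+\zeta)$. Hence
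$$Q_{st}\le\alpha+o(\alpha+\zeta)\le V_t-V_s .$$
Since $\langle G_t,X_s-X_t\rangle=0$, this is (2.1) for $(a,b)=(s,t)$.

*Later points seen from earlier ones.* For $(a,b)=(t,s)$, it now suffices to show $\langle G_s,X_t-X_s\rangle\ge V_t-V_s$. Suppose $(s,t]$ contains $i\ge1$ decoy steps. Then
$$\langle R^s,X_t-X_s\rangle\ge i\,\theta^nh_J\gamma^{0.7}=\Theta(i\gamma^{0.8}),$$
whereas $|\langle K_s,X_t-X_s\rangle|$ and $V_t-V_s$ are both $O(i\gamma+\gamma^{0.9})$. If there is no decoy step, then $t=s+1$ is an opening, and the required inequality reads $2\Lambda\gamma^{0.9}\ge\gamma^{0.95}$.

*Pairs involving $Y$.* Uniformly in $t$, we have $Q_{*t}=\|Y-Z(\varphi_t)\|^2+o(1)\le4+o(1)$. Moreover,
$$2\langle G_t,Y-X_t\rangle=2\langle K_t,Y\rangle\ge1-\varphi_t+\|Y-Z(\varphi_t)\|^2 .$$
This follows from (3) and convexity when $K_t=H_j$, and from the choice of $\Lambda$ otherwise. So (2.1) holds for $(a,b)=(*,t)$ with slack at least $\delta-o(1)$. For $(a,b)=(t,*)$, its left side is at least $8-2\delta-o(1)$, which suffices. ■

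*Proof of Theorem 4.2:* Take $r=1$. Fix $x_*\in(0,\pi/(2d))$ with $\rho_d(T)<p(x_*)^2<\rho_d(T)+\varepsilon$, and a small $\delta>0$. Choose a fine partition $\pi/(2d)=x_0>\dots>x_J=x_*$. Write $p_j,q_j,w_j$ for the values at $x_j$, and set $F_j=p_j^2$ and $h_j=(1+\delta)q_j$.

Choose a nonnegative unit vector $u\in\operatorname{span}(e_1,\dots,e_J,z)$ whose projection onto $\operatorname{span}(e_1,\dots,e_j)$ has length $\cos x_j$ for every $j\ge1$. Write $u=\cos x_j\,u_j+\sin x_j\,u_j'$, with $u_j$ a unit vector in that span and $u_j'$ a unit vector orthogonal to it. Put
$$Z_j=p_ju_j^{\otimes d},\qquad H_j=\frac{q_{j-1}\sin dx_{j-1}}{\sin dx_j}\,\operatorname{Im}\,(u_j+\mathrm iu_j')^{\otimes d}.$$
The imaginary part here is the Chebyshev-type tensor familiar from [1]. It is orthogonal to $C_j$, has operator norm at most $1$, and has inner product $\sin dx_j$ with $Y=u^{\otimes d}$.

We check the hypotheses of Lemma 4.3. Hypothesis (1) holds once the partition is fine enough. For $1\le i<j$, Lemma 2.3(1) gives $\langle Z_i,Z_j\rangle=p_ip_jw_i/w_j\ge p_i^2$. This proves (2), the case $i=0$ being trivial. By Lemma 2.3(2),
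$$1-F_i+\|Y-Z_i\|^2=2(1-p_iw_i)=2q_i\sin dx_i .$$
This decreases with $i$, so (3) holds.

By (4.1), $\lim\gamma k\ge(1+\delta)^{-2}\int_0^{F_J}dF/\psi_d(F)$, which exceeds $T$ for small $\delta$. The ratio after $k$ steps is at most $\frac{1+\delta}{1-\delta}F_J+o(1)$, which is less than $\rho_d(T)+\varepsilon$ for small $\delta$. Stopping earlier can only lower the ratio. ■

### 4.3 Sharpness for Matrix Sensing

**Theorem 4.4 (Sharpness for Sensing)** *For $d=2$, Theorem 4.2 holds with a sensing objective and with $\rho_{LS}$ in place of $\rho_2$.*

A quadratic objective forces successive increments to be conjugate with respect to its Hessian. We will prescribe the gradients and then enforce conjugacy by small corrections to the iterates.

*Proof of Theorem 4.4:* Take $r=1$. Fix $s_*\in(0,1)$ with $\rho_{LS}(T)<s_*^2<\rho_{LS}(T)+\varepsilon$, then a small $\delta>0$, then a large $J$. Put
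$$u=\sqrt{s_*/J}\sum_je_j+\sqrt{1-s_*}\,z,\qquad Y=uu^\top,\qquad s_j=js_*/J .$$
Use the schedule with $F_j=s_j^2$ and $h_j=(1+\delta)\sqrt{\psi_{LS}(F_j)}$.

Let $Z_j$ be $P_{C_j}Y$ with its diagonal set to zero. The matrices $Z_j-Z_{j-1}$ and $Y-Z_J$ have disjoint supports, and
$$\|Z_j-Z_{j-1}\|^2\le F_j-F_{j-1},\qquad\|Y-Z_J\|^2=1-F_J+\frac{s_*^2}J\le(1+\delta)(1-F_J).\tag{4.3}$$

*The gradients.* For $0\le j\le J$ there is a symmetric main-block matrix of operator norm $1$ that is orthogonal to $C_j$ and has inner product $\ell(s_j)$ with $Y$. For $j=0$, take $Y$. Otherwise write $u=\sqrt{s_j}\,u_j+\sqrt{1-s_j}\,u_j'$ as before.

- If $s_j\ge\frac12$, take $u_ju_j'^\top+u_j'u_j^\top$.
- If $s_j<\frac12$, take $uu^\top-\frac{s_j}{1-s_j}vv^\top$, where $v$ is a unit vector in $\operatorname{span}(u_j,u_j')$ orthogonal to $u$.

For $j<J$, set the row and column of $e_{j+1}$ to zero. This does not increase the operator norm, and changes the inner product with $Y$ by at most $2/\sqrt J$. Rescale to obtain $H_j$ with $\langle H_j,Y\rangle=1-F_j$. For large $J$,
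$$H_{j-1},H_j\perp C_j,\qquad H_{j-1}e_j=0,\qquad\|H_{j-1}\|_{op},\|H_j\|_{op}<h_j .$$
Let $H(\cdot)$ and $Z(\cdot)$ be the piecewise linear interpolants at the levels $F_j$.

With $\Lambda=3h_1$, define
$$K_j=\Lambda\Big(e_je_j^\top-\frac{s_*}{J(1-s_*)}zz^\top\Big).$$
This matrix is orthogonal to $Y$ and to every $Z_i$. Call a step *special* if it is an opening or immediately precedes one. Let $\nu_t$ count the special steps after step $t$. For $0\le t\le k$ set
$$G_t=H(\varphi_t)+R^t+\sqrt\gamma\,\nu_tzz^\top+\begin{cases}K_j&\text{if step }t+1\text{ opens stage }j,\\0&\text{otherwise.}\end{cases}$$
Then $G_t$ is orthogonal to the core space of $a_1,\dots,a_t$. For large $J$ and small $\gamma$, these gradients also meet the definition of a forced run.

Put $G_{k+1}=0$, $\Gamma_t=G_{t-1}-G_t$ and $y_t=\langle\Gamma_t,Y\rangle$. Then $y_{k+1}=1-F_J$, and for $t\le k$,
$$y_t=\varphi_t-\varphi_{t-1}+\sqrt\gamma\,(1-s_*)\mathbf 1[t\text{ is special}]>0 .$$

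*The iterates.* The matrix $B=(\langle\Gamma_s,a_i\rangle)_{s,i\le k}$ is upper triangular with nonzero diagonal. Its opening rows are $\Lambda$ times the corresponding rows of the identity, and its $J$ opening columns have norm $O(1)$. By Lemma 2.4, its decoy submatrix has an inverse of norm $O(\log\frac1\gamma)$. Hence $\|B^{-1}\|_{op}=O(\log\frac1\gamma)$.

For $t\le k$, solve a triangular system to choose
$$\Delta_t\in Z(\varphi_t)-Z(\varphi_{t-1})+\operatorname{span}(a_1,\dots,a_t)$$
such that, for $s\le t$,
$$\langle\Gamma_s,\Delta_t\rangle=y_t\mathbf 1[s=t].\tag{4.4}$$
For $s>t$, (4.4) is automatic because $\Delta_t$ lies in the $t$-th core space. It also holds for $\Delta_{k+1}=Y-\sum_{t\le k}\Delta_t$, by the definition of $y_s$. So the $\Delta_t$ are linearly independent, and $A\Delta_t=\Gamma_t$ defines a symmetric map on their span.

*The condition number.* For $X=\sum_tc_t\Delta_t$, write $|c|^2=\sum_tc_t^2y_t=\langle AX,X\rangle$. On the decoy steps of stage $j$, split $c_t=\bar c_j+c_t'$, where $\bar c_j$ is the mean over those steps. Then
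$$X=X'+\sum_{i\le k}\xi_ia_i,\qquad X'=\sum_j\bar c_j(Z_j-Z_{j-1})+c_{k+1}(Y-Z_J).$$
By (4.4), $B\xi=(c_sy_s-\langle\Gamma_s,X'\rangle)_{s\le k}$.

The matrix $X'$ has norm $O(|c|)$ and is orthogonal to all ramps and all $K_j$. Thus $\langle\Gamma_s,X'\rangle$ is $O(\gamma|c|)$ at ordinary steps and $O(\sqrt\gamma|c|)$ at the boundedly many special steps. Since $y_s=O(\sqrt\gamma)$ for $s\le k$, we get $\|B\xi\|=O(\gamma^{1/4}|c|)$, and so $\|\xi\|=o(|c|)$. By (4.3),
$$\|X\|^2\le\sum_j\bar c_j^2(F_j-F_{j-1})+(1+\delta)c_{k+1}^2y_{k+1}+o(|c|^2).\tag{4.5}$$

The main-block part of $AX$ has norm $O(\gamma^{-1/4}|c|)$, because $|c_t|=O(\gamma^{-1/4}|c|)$ at special steps. In the ramp part, the contributions of the stage means telescope and are controlled by (4.2). Lemma 2.4 bounds the rest, giving
$$\gamma\|AX\|^2\le\sum_{t\text{ decoy}}c_t'^2(\varphi_t-\varphi_{t-1})+o(|c|^2).\tag{4.6}$$
Inequality (4.5) charges the stage means, and (4.6) charges the deviations from them. Adding the two, for small $\gamma$ we have
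$$\gamma\|AX\|^2+\|X\|^2\le(1+2\delta)\langle AX,X\rangle .$$
Lemma 2.5(2) extends $A$ to all matrices, with $m=1/(1+2\delta)$ and $M=(1+2\delta)/\gamma$.

Take $\Phi=A^{1/2}$. The gradient at $X_t=\sum_{s\le t}\Delta_s$ is $A(Y-X_t)=G_t$, so the run is forced. The ratio attained is
$$1-\frac{\langle G_k,Y\rangle}{\langle G_0,Y\rangle}=F_J+o(1).$$
By (4.1), $\lim\frac mMk\ge(1+2\delta)^{-2}(1+\delta)^{-2}\int_0^{F_J}dF/\psi_{LS}(F)$, which exceeds $T$ for small $\delta$. ■

## 5 Applications

**Iteration counts.** Inverting $\rho_2$ shows that GECO reaches $(1-\varepsilon)\mathrm{OPT}$ on matrices once
$$k\ge\frac{2Mr}m\left(\ln\frac1{1-\sqrt{1-\varepsilon}}-\sqrt{1-\varepsilon}\right).$$
For each $\varepsilon$ and $r$, this count is asymptotically exact as $M/m\to\infty$. For noiseless sensing, $\psi_{LS}(F)/(1-F)=\frac12+O(1-F)$, so the corresponding count is also $\frac{Mr}m(2\ln\frac1\varepsilon+O(1))$. Neither the logarithm nor the factor $2$ can be removed, even when the unconstrained maximizer has rank $r$.

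**Orthogonal selection and diagonal refitting.** The variant in [14] compares against atoms orthogonal to the earlier ones and refits only over their span. The ratio $1-e^{-T}$ fails for it as well. In Lemma 4.3 take $d=2$, $u=(e_1+z)/\sqrt2$, a fine partition of $[0,\frac14]$, and
$$Z_j=\sqrt{F_j}\,e_1e_1^\top,\qquad H_j=\big(1-\tfrac12\sqrt{F_{j-1}}\big)(e_1z^\top+ze_1^\top),$$
with $h_j=(1+\delta)\|H_j\|_{op}$. The hypotheses hold because $1-F_i+\|Y-Z_i\|^2=2-\sqrt{F_i}$.

The selected atoms have mutually orthogonal factors, and every iterate lies in their span. So both refitting rules make the same run, with or without an orthogonality constraint. The ratio approaches $\frac14$ while $T$ approaches
$$\int_0^{1/4}\frac{dF}{(1-\sqrt F/2)^2}=8\left(\tfrac13-\ln\tfrac43\right)>0.36 .$$
At this value $1-e^{-T}>0.30$. This contradicts the matrix case of [14, Theorem 4.1] and the corresponding bound in [8].

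**Tensors.** As $x\to0$ we have $q(x)^2\sim x^2$ and $1-p(x)^2\sim d\,x^2$. Therefore
$$1-\rho_d(T)=e^{-(1+o(1))T/d}\qquad(T\to\infty).$$
Even with an exact oracle, a full refit of the core and a rank-one target, the worst-case convergence exponent decreases in inverse proportion to the order.

## 6 Discussion

Partial capture of atoms changes the greedy progress law from $F'=1-F$ to $F'=1-\sqrt F$ for matrices, and to $F'=\psi_d(F)$ for rank-one tensor targets. The resulting curves are the best possible guarantees that depend only on $T$.

The guarantees hold for all $m,M$ and $k$, while the matching instances let $m/M\to0$ with $T$ fixed. We have not determined the exact ratio at a fixed condition number, for example when $k=r$. For $d\ge3$ and $r\ge2$ we give hard instances but no matching guarantee.
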